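# The Price of Punishing Only Over-Use: A Tight Bound for Intervention in Flow Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manager who shares a server among self-interested users can deter excessive traffic by threatening to congest the server. The natural threats are *monotone*: a user never triggers more intervention by sending less. We determine the worst-case cost of this restriction when users have private types. Consider the flow control model of Canzian, Xiao, Zame, Zorzi and van der Schaar, with $n\ge2$ users, $m\ge2$ types and a device that can saturate the server. If recommendations may be randomized, the largest fraction of the compliant-user optimum that monotone rules can guarantee is exactly $1/(1+n(m-1))$. We construct instances, with i.i.d. and widely separated types, in which a rule that also punishes under-use attains the full optimum, while no monotone mechanism exceeds this fraction by more than a prescribed $\varepsilon$. In particular, affine rules are not optimal under private information. The matching mechanism needs no prior and never intervenes in equilibrium. With deterministic recommendations, a known prior and intervention in equilibrium, the same fraction is guaranteed whenever $(n,m)$ are the parameters of a Hamming code, and one eighth of it whenever $n\ge m$.

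## I. Introduction

Users who share a congested resource tend to consume too much of it. A manager who cannot charge them may rely on *intervention* [1]: it commits to a rule that degrades the resource in response to their actions. Since the problem is over-use, it seems sufficient to punish over-use. When the manager knows the users' preferences, this is true in many resource sharing games, because nobody wants less than the share that the manager assigns.

Private information changes the situation. A user who exaggerates its needs obtains a larger allowance, and the other users are told to make room for it. If it had to consume the whole allowance, it might suffer enough congestion to regret the lie. If only over-use is punished, it can keep the room and leave part of it empty. This paper asks how much that possibility costs the manager.

Our starting point is the work of Canzian, Xiao, Zame, Zorzi and van der Schaar [2], who combined intervention with Myerson's coordination mechanisms [3]. (The framework later appeared in [4], [5]. Our comments on specific statements concern [2] only.) Their benchmark is the utility that the manager would obtain from compliant users. For flow control they use *affine* rules, which are monotone. They give a condition under which the benchmark is claimed to be attainable, and they conclude that no larger class of rules does better once the device can saturate the server. Their suboptimal mechanisms are evaluated numerically, without worst-case guarantees.

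Let $N=1+n(m-1)$, where $n\ge2$ is the number of users and $m\ge2$ the number of types. For flow control with a device that can saturate the server, we prove the following.

* No monotone mechanism attains the benchmark, for any type set and any prior with full support.
* There are instances with i.i.d. types in which a non-monotone rule attains the benchmark, while every equilibrium of every monotone mechanism yields at most a fraction $1/N+\varepsilon$ of it.
* In every instance, a monotone mechanism with randomized recommendations yields at least the fraction $1/N$.

The first two results correct the two claims of [2] mentioned above. The complete information results of [2] are not affected. The third result holds in an abstract class of environments, for any nonnegative objective. Table I summarizes the bounds.

**Table I.** Fraction of the benchmark in flow control.

| Mechanisms | Guaranteed in every instance | Best possible in the instances of Proposition 7 |
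|---|---|---|
| Monotone, randomized | $1/N$ | at most $1/N+\varepsilon$ |
| Monotone, deterministic | $1/(4m\max\{n,m\})$; $1/N$ for Hamming parameters | at most $1/N+\varepsilon$ |
| Unrestricted | at least $1/N$ | $1$ |

The value of forcing an agent to use what it asked for is known in other settings. It underlies the *imposing* mechanisms of Nissim, Smorodinsky and Tennenholtz [6] and of Fotakis and Tzamos [7]. Corrao, Flynn and Sastry [8] study pricing when a buyer may under-use its purchase. For allocation without money, Cole, Gkatzelis and Goel [9] guarantee a fraction $1/e$ of the proportionally fair utilities, with private goods and valuations that are homogeneous of degree one. None of these results covers a shared queue in which the private information is the exponent of the throughput. We know of no earlier bound on the cost of monotonicity in this model.

Our mechanisms borrow two ideas. The first is to make an agent's prospects independent of its own report, as in impartial division [10]. The second comes from hat guessing games, which are linked to Hamming codes [11] and have been used to derandomize auctions [12].

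Section II presents the model. Section III constructs monotone mechanisms for an abstract class of environments. Section IV turns to flow control and proves that the guarantee $1/N$ cannot be improved. Section V concludes.

## II. Coordination Mechanisms with Monotone Intervention

### A. Mechanisms and efficiency

There are $n\ge2$ users. User $i$ has a private type $t_i$ in a set $T_i$ of size $m_i$, and chooses an action $d_i\in D_i=[0,d_i^{max}]$. The type profile $t\in T=\prod_iT_i$ is drawn from a prior $P_t$ with full support. An *intervention rule* $f$ maps each action profile $d$ to a level $d_0\in[0,d_0^M]$, where $0$ means no intervention. User $i$ obtains $U_i(d_0,d,t_i)$ and the manager obtains $U_0(d_0,d,t)$. Utilities are bounded, and all functions are measurable.

The manager's utility at $t$ is maximized by $d_0=0$ and a profile $d^*(t)$, with value $U_0^*(t)>0$. The benchmark is
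$$V_0^{ME}=\sum_{t\in T}P_t(t)\,U_0^*(t).$$

In a *coordination mechanism*, each user first sends a report. As a function of the reports, the device draws a private message for each user and an intervention rule. The users then act, and the rule is applied. Reports and messages may belong to arbitrary sets, and messages and rule may be drawn jointly, as in [3]. This includes the mechanisms of [2], in which only the rule is random.

Fix a Bayesian Nash equilibrium (BNE), possibly in mixed strategies. Its *efficiency* is $\mathbb E[U_0]/V_0^{ME}$, and its efficiency at the profile $t$ is
$$\rho(t)=\mathbb E[U_0\mid t]\,/\,U_0^*(t).$$

A mechanism is *direct* if reports are types and messages are recommended actions. It is *incentive compatible* if honesty and obedience form a BNE. It is *ex post incentive compatible* if they remain optimal for a user who knows the types of the others. Both notions allow a deviating user to lie and then disobey.

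**Definition 1.** A rule $f$ is *monotone* if $f(d)\le f(d')$ whenever $d\le d'$ componentwise. A mechanism is monotone if it uses only monotone rules.

The affine rules of [2],
$$f(d)=\min\Big\{d_0^M,\ \Big(\sum_ic_i(d_i-\tilde d_i)\Big)^+\Big\},\qquad c_i\ge0,$$
are monotone. So is the *cap rule* with caps $\tilde d$ and background level $b$, which sets $f(d)=b$ if $d\le\tilde d$ and $f(d)=d_0^M$ otherwise. Our negative results cover all monotone rules. Our guarantees use cap rules.

### B. Assumptions on utilities

In Section III we assume the following, for all users and types.

**B1:** $U_0\ge0$. The utility $U_i$ is continuous in $d_i$ and equals $0$ when $d_i=0$.

**B2:** $U_i(d_0^M,d,t_i)\le0$ for every $d$.

**B3:** For each $t\in T$ there is a level $b_i(t)$ such that, for all $x\in D_i$ and $\tau\in T_i$,
$$U_i\big(b_i(t),(x,0_{-i}),\tau\big)=U_i\big(0,(x,d^*_{-i}(t)),\tau\big).$$

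**B4:** $U_i\big(0,(x,d_{-i}^*(t)),t_i\big)\le U_i\big(0,d^*(t),t_i\big)$ for all $x\le d_i^*(t)$.

By B2 the device can make the resource worthless. By B3 it can reproduce the congestion that the other users would cause. B4 says that no user wants less than its optimal share. Besides flow control, these assumptions cover random access with a jamming device, when a user's utility is a continuous increasing function of its throughput $d_i(1-d_0)\prod_{j\ne i}(1-d_j)$ that vanishes at zero.

## III. Guarantees for Monotone Mechanisms

The distance between two type profiles is the number of users in which they differ. A ball of radius one contains
$$N=1+\sum_i(m_i-1)$$
profiles. For $s\in T$ and $\tau\in T_i$, define
$$W_i(s,\tau)=\max_{0\le x\le d_i^*(s)}U_i\big(0,(x,d^*_{-i}(s)),\tau\big)\ \ge\ 0. \tag{1}$$
This is the value to type $\tau$ of user $i$'s allowance at $s$, when under-use is free.

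After receiving the reports $r$, our mechanisms run one of three kinds of session, each enforced by a cap rule.

* In the *joint session* $J(s)$, the caps and recommendations are $d^*(s)$, and the background level is $0$.
* In the *solo session* $S_i(s)$, user $i$ has cap $d_i^*(s)$ and is recommended a maximizer in (1) for $\tau=r_i$. The other caps and recommendations are $0$, and the background level is $b_i(s)$.
* In the *idle session*, all caps and recommendations are $0$, and so is the background level.

**Lemma 1.** *Assume B1–B4. Suppose that user $i$ has type $\tau$ and the other users obey.*

1. *In $J(s)$ or $S_i(s)$, no action gives user $i$ more than $W_i(s,\tau)$. Obedience gives exactly this value in $J(s)$ if $s_i=\tau$, and in $S_i(s)$ if $r_i=\tau$.*
2. *In the idle session or another user's solo session, no action gives user $i$ more than $0$, and obedience gives $0$.*

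*Proof.* By B2, exceeding the cap yields at most $0$. For actions within the cap, part 1 follows from (1), B3 and B4, and part 2 follows from B1. ∎

### A. Randomized recommendations

**Proposition 2.** *Under B1–B4 there is a monotone, ex post incentive compatible direct mechanism, independent of the prior, with $\rho(t)\ge1/N$ for every $t$.*

*Proof.* Given $r$, draw $s$ uniformly from the ball of radius one around $r$. If $s=r$, run $J(s)$. If $s$ differs from $r$ in user $i$, run $S_i(s)$.

Suppose that the other users are honest and obedient, and fix any report of user $i$. For each $\tau'\in T_i$, with probability $1/N$ the device runs $J(\tau',t_{-i})$ or $S_i(\tau',t_{-i})$. All remaining sessions are solo sessions of other users. By Lemma 1, user $i$ obtains at most
$$\frac1N\sum_{\tau'\in T_i}W_i\big((\tau',t_{-i}),t_i\big).$$
This quantity does not depend on its report, and honesty with obedience attains it. In equilibrium $J(t)$ is run with probability $1/N$, and $U_0\ge0$ in the other sessions. ∎

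*Interpretation:* each user receives, with equal probability, every allowance that it could have obtained by some report. The $n$ allowances that correspond to the true reports fit into one session. Each of the others takes a session of its own.

### B. Deterministic recommendations

A set $C\subseteq T$ is a *code* if any two distinct elements are at distance at least three.

**Proposition 3.** *Assume B1–B4, and suppose that $T$ can be partitioned into $K$ codes. For every prior there is a deterministic, monotone, ex post incentive compatible direct mechanism with efficiency at least $1/K$.*

*If $m_i=m\ge2$ for all $i$, one can take $K\le4m\max\{n,m\}$. If moreover $m$ is a prime power and $n=(m^k-1)/(m-1)$ for an integer $k\ge2$, one can take $K=N$.*

*Proof.* See Appendix A. ∎

We call the pairs $(n,m)$ in the last sentence *Hamming parameters*. The mechanism depends on the prior and may intervene in equilibrium.

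## IV. Application to Flow Control

### A. Formulation

As in [2], the users share an M/M/1 queue with service rate $\mu$, and $d_i\in[0,\mu]$ is the rate of user $i$. The device sends traffic at rate $d_0$, so the load is $\lambda=d_0+\sum_jd_j$. We assume $\mu\le d_0^M<\infty$ throughout. The users have a common set of types $0<\tau_1<\dots<\tau_m$, with $m\ge2$, so that $N=1+n(m-1)$. The utilities are
$$U_i=d_i^{\,t_i}(\mu-\lambda),\qquad U_0=(\mu-\lambda)^+\prod_jd_j^{\,t_j/n}.$$
All results below also hold if $U_i$ is replaced by its positive part.

The manager's utility has the unique maximizer
$$d_0=0,\qquad d_i^*(t)=\frac{t_i\mu}{n+\sum_jt_j}. \tag{2}$$
Assumptions B1 and B2 are immediate, and B3 holds with $b_i(t)=\sum_{j\ne i}d_j^*(t)$. To check B4, let $R=\mu-b_i(t)$. The function $x^{t_i}(R-x)$ increases up to
$$\frac{t_iR}{1+t_i}=\frac{n+t_i}{1+t_i}\,d_i^*(t)\ \ge\ d_i^*(t). \tag{3}$$

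Thus Propositions 2 and 3 apply. In flow control, the randomized mechanism can also dispense with background traffic.

**Proposition 4.** *Every flow control instance has a monotone, ex post incentive compatible direct mechanism with randomized recommendations that is independent of the prior, never intervenes in equilibrium, and has $\rho(t)\ge1/N$ for every $t$.*

*Proof.* In the mechanism of Proposition 2, replace $S_i(s)$ by the following lottery. Let
$$R=\mu-b_i(s),\qquad y=\min\Big\{d_i^*(s),\frac{r_iR}{1+r_i}\Big\},\qquad q=\frac{R-y}{\mu-y}.$$
With probability $q$, user $i$ has cap and recommendation $y$, the others have $0$, and the background level is $0$. Otherwise the session is idle.

The ratio $(R-x)/(\mu-x)$ is nonincreasing in $x$. Hence $q\,x^\tau(\mu-x)\le x^\tau(R-x)$ for all $x\le y$ and all $\tau$, with equality at $x=y$. The lottery therefore gives type $\tau$ at most $W_i(s,\tau)$. Since $y$ is the maximizer in (1) for type $r_i$, an honest and obedient user obtains exactly this value. The proof of Proposition 2 now applies unchanged. ∎

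### B. The benchmark is never attained

**Proposition 5.** *For every flow control instance, no BNE of a monotone mechanism has efficiency $1$.*

*Proof.* Efficiency $1$ requires the outcome (2) almost surely at every profile. Fix types $\tau<\tau'$ of user $i$, and write $a=n+\sum_{j\ne i}t_j$.

Let type $\tau$ follow the strategy of type $\tau'$ until it has to act. The prescribed rate is $\tau'\mu/(a+\tau')$, which reveals $a$. Let it send the smaller rate $\tau\mu/(a+\tau)$ instead. By monotonicity there is still no intervention. Its own rate is the same as in equilibrium, while the total rate of the others falls from $(a-n)\mu/(a+\tau)$ to $(a-n)\mu/(a+\tau')$. The deviation is strictly profitable for every $t_{-i}$. ∎

For example, take $\mu=5$, two users and types $\{0.1,1\}$. This is a case in which [2, Proposition 11] asserts that the benchmark is attained. A low type facing a high type should send $0.161$, while the other user sends $1.613$. By reporting the high type and still sending $0.161$, it reduces the other rate to $1.25$ and gains about $11\%$. The discrepancy comes from the sufficiency part of [2, Proposition 1], whose conditions test lying and disobeying separately.

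### C. The guarantee is tight

We first bound what a user can secure by imitation followed by under-use. Write $x_i=d_i/\mu$, let $\chi$ be the indicator of the event $\lambda<\mu$, and put
$$\gamma(\tau)=\max_{0\le y\le1}y^\tau(1-y)=\frac{\tau^\tau}{(1+\tau)^{1+\tau}}.$$
A user of type $\tau$ who had the server to itself would obtain $\mu^{1+\tau}\gamma(\tau)$. Given a BNE, let $u_i(\tau)$ be the expected utility of type $\tau$ of user $i$, divided by this amount.

**Lemma 6.** *Suppose that types are independent. In every BNE of a monotone mechanism, for every user $i$ and all types $\tau,\tau'$,*
$$u_i(\tau)\ \ge\ \mathbb E\big[\chi\,x_i^{1+\tau}\mid t_i=\tau'\big].$$

*Proof.* Write $\mathbb E'$ for expectation given $t_i=\tau'$, and let $\sigma=1-\lambda/\mu$. Then $\mathbb E'[\sigma\mid x_i]\ge0$ almost surely on $\{x_i>0\}$. Otherwise type $\tau'$ would gain by staying silent whenever its intended rate lies in the set where this fails. Hence $\mathbb E'[x_i^\tau\sigma]\ge0$.

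Let type $\tau$ follow the strategy of type $\tau'$, but multiply the final rate by $\theta=\tau/(1+\tau)$. By independence, the rule, the other users' rates and the unscaled rate $x_i$ have the same joint law as under $\mathbb E'$. By monotonicity, the unused fraction of capacity is at least $\sigma+(1-\theta)x_i$. The deviation thus yields at least
$$\mu^{1+\tau}\theta^\tau\Big(\mathbb E'[x_i^\tau\sigma]+(1-\theta)\,\mathbb E'[x_i^{1+\tau}]\Big)\ \ge\ \mu^{1+\tau}\gamma(\tau)\,\mathbb E'[\chi x_i^{1+\tau}].$$
If utilities are truncated at zero, the same deviation yields at least $\mu^{1+\tau}\gamma(\tau)\chi x_i^{1+\tau}$ in every realization, and the conclusion is the same. ∎

The next proposition is our main result.

**Proposition 7.** *Fix $n\ge2$, $m\ge2$, $\mu>1$ and $\varepsilon>0$. There are $m$ types and an i.i.d. prior with full support such that the following hold for every finite $d_0^M\ge\mu$.*

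1. *Every BNE of every monotone mechanism has efficiency at most $1/N+\varepsilon$.*
2. *A deterministic, non-monotone, incentive compatible direct mechanism has efficiency $1$.*
3. *A fixed cap rule, with no reports, has a BNE of efficiency at least $1/N-\varepsilon$.*

*Proof.* See Appendix B. ∎

*Interpretation:* the prior divides the benchmark almost equally among $N$ profiles, namely the profile in which everybody has the lowest type and its neighbors. To serve a neighbor well, the manager must allow its one high user nearly the whole server. A lower type could claim this allowance and enjoy an almost private server. It must therefore be compensated equally often, in a way that is nearly worthless to the manager. That compensation attracts the next lower type, so the debts accumulate down to the lowest type. The debts to all $n$ users then fall due at the same profile, where only one user at a time can have the server.

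By parts 1 and 3, reports are almost useless in these instances if rules are monotone. By part 2, they recover the whole benchmark once under-use can be punished.

**Corollary 8.** *Over flow control instances with $n\ge2$ users, $m\ge2$ types and $d_0^M\ge\mu$, the infimum of the supremal efficiency of monotone mechanisms is exactly*
$$\frac1{1+n(m-1)}.$$
*The value is unchanged if only i.i.d. priors are allowed, or if the benchmark is replaced by the supremal value of unrestricted mechanisms. For deterministic monotone mechanisms the infimum lies between $1/(4m\max\{n,m\})$ and $1/N$. It is at least $1/(8N)$ if $n\ge m$, and equals $1/N$ for Hamming parameters.*

*Proof.* Combine Propositions 3, 4 and 7. No mechanism exceeds the benchmark, and $mn\le2N$. ∎

## V. Conclusion

Under private information, restricting the flow control manager to monotone rules costs a factor of exactly $1+n(m-1)$ in the worst case, when recommendations may be randomized and the device can saturate the server. Richer messages, a stronger device and intervention in equilibrium do not reduce this factor. In the instances that exhibit the loss, punishing under-use removes all of it.

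These instances have widely separated types, and their high types are rare. For moderate parameters we have shown that the benchmark is not attained, but we have not shown that the loss is large. The exact worst case of deterministic mechanisms outside the Hamming parameters also remains open.

## Appendix A: Proof of Proposition 3

One of the $K$ codes, say $C$, satisfies
$$\sum_{t\in C}P_t(t)U_0^*(t)\ge V_0^{ME}/K.$$
Every report profile $r$ is within distance one of at most one element of $C$. If $r\in C$, run $J(r)$. If $r$ differs from some $s\in C$ only in user $i$, run $S_i(s)$. Otherwise run the idle session.

Fix $i$ and $t_{-i}$. The set $T_i\times\{t_{-i}\}$ contains at most one element of $C$. If it contains $s\in C$, every report of user $i$ leads to $J(s)$ or $S_i(s)$. By Lemma 1, the user obtains at most $W_i(s,t_i)$, and it obtains this value by being honest and obedient. If the set contains no element of $C$, every report leads to the idle session or to another user's solo session, and honesty with obedience is again optimal. The mechanism is thus ex post incentive compatible. Since $\rho=1$ on $C$ and $U_0\ge0$, its efficiency is at least $1/K$.

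Now label each user's types $0,\dots,m-1$. By Bertrand's postulate there is a prime $p$ with $\max\{n,m\}\le p\le2\max\{n,m\}$. Classify the profiles $s$ by the pair
$$\Big(\sum_is_i\bmod(2m-1),\quad \sum_ii\,s_i\bmod p\Big).$$
Suppose that two profiles in one class agree outside two users $i\ne j$, where their differences are $z_i$ and $z_j$. Since $|z_i+z_j|\le2m-2$, the first component gives $z_j=-z_i$. The second gives $(i-j)z_i\equiv0\pmod p$, so $z_i=z_j=0$. Each class is therefore a code, and there are at most $(2m-1)p\le4m\max\{n,m\}$ classes.

For Hamming parameters we use the cosets of the Hamming code [13]. Identify the types with the field $\mathbb F_m$, and let $g_1,\dots,g_n$ span the $n$ distinct lines through the origin of $\mathbb F_m^k$. Classify $s$ by $\sum_is_ig_i$. Any two of the $g_i$ are linearly independent, so each class is a code. There are $m^k=N$ classes. ∎

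## Appendix B: Proof of Proposition 7

Let $\delta=\min\{\varepsilon,1\}/5$. We write $\beta=\tau_1$ for the lowest type, and set
$$t^0=(\beta,\dots,\beta),\qquad a=n+(n-1)\beta.$$
For $x\in[0,1]^n$ and $y\in[0,1]$, define
$$\varphi_t(x)=\frac{U_0(0,\mu x,t)}{U_0^*(t)},\qquad g_\tau(y)=\frac{y^\tau(1-y)}{\gamma(\tau)},\qquad h_i(x)=\frac{x_i^\beta\,(1-\sum_jx_j)^+}{\gamma(\beta)}.$$
All three functions take values in $[0,1]$.

### 1) Two pointwise inequalities

**Lemma 9.** *There are $\beta\ge1$ and $Z>0$ such that the following hold for all $x\in[0,1]^n$. First,*
$$\varphi_{t^0}(x)+\sum_ih_i(x)\le1+\delta. \tag{4}$$
*Second, let $t_i=\tau\ge a$ and $t_j=\beta$ for $j\ne i$. If $\tau'>0$ satisfies $(1+\tau')Z\le\delta\tau$, then*
$$\varphi_t(x)+g_\tau(x_i)\le x_i^{1+\tau'}+2\delta. \tag{5}$$

*Proof.* Let $\xi=\sum_jx_j$. The left side of (4) is zero unless $0<\xi<1$. In that case put $y_j=x_j/\xi$ and $G=n\prod_jy_j^{1/n}\le1$. Since $U_0^*(t^0)=\mu^{1+\beta}n^{-\beta}\gamma(\beta)$, the left side equals
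$$g_\beta(\xi)\Big(G^\beta+\sum_jy_j^\beta\Big).$$
Both terms in the bracket are at most $1$. If $\max_jy_j\le3/4$, the second is at most $(3/4)^{\beta-1}$. On the compact part of the simplex where $\max_jy_j\ge3/4$, the inequality of arithmetic and geometric means is strict, so $G\le G_n$ for a constant $G_n<1$. Thus (4) holds for all large $\beta$.

For (5), let $H(z)=ze^{1-z}$. This function increases on $[0,1]$ to the value $1$, and then decreases to $0$. Fix $\beta$ large enough that (4) holds and
$$a\ge4,\qquad H(1/2)^{a/n}\le\delta,\qquad H(a/4)\le\delta.$$
Then fix $Z\ge a$ with $H(Z/a)^{a/n}\le\delta$.

Write $y=x_i$. By homogeneity, the maximum of $\varphi_t$ over $x_{-i}$ is proportional to $[y^\tau(1-y)^a]^{1/n}$. It equals $1$ at $y=\tau/(a+\tau)$. With $z=(1-y)(a+\tau)$, this gives
$$\varphi_t(x)\le\Big[\Big(1+\frac{a-z}{\tau}\Big)^\tau\Big(\frac za\Big)^a\Big]^{1/n}\le H(z/a)^{a/n}.$$
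Similarly, with $z'=(1-y)(1+\tau)$,
$$g_\tau(y)=\Big(1+\frac{1-z'}\tau\Big)^\tau z'\le H(z').$$
Since $\tau\ge a$, we have $z'\ge z/2$. Consequently $\varphi_t(x)\le\delta$ if $z\le a/2$ or $z\ge Z$, and $g_\tau(y)\le\delta$ if $z\ge a/2$.

If $z\ge Z$, the left side of (5) is at most $2\delta$. If $z<Z$, it is at most $1+\delta$, while Bernoulli's inequality gives
$$y^{1+\tau'}\ge1-(1+\tau')Z/\tau\ge1-\delta.$$
In both cases (5) follows. ∎

### 2) The instance

Fix $\beta$ and $Z$ as in Lemma 9. Let $t^{i,l}$ be the profile in which user $i$ has type $\tau_l$ and the others have type $\beta$. Put
$$A=n(1+\beta),\qquad \kappa=\min\{\delta,\ e^{-a}/4\},\qquad \omega(\tau,r)=\frac{n\,r^\tau}{(a+r)^{1+\tau}\,\gamma(\tau)}.$$
Choose $\tau_2<\dots<\tau_m$ one after another, each larger than its predecessor and large enough that:

* **(a)** $\tau_l\ge a$ and $(1+\tau_{l-1})Z\le\delta\tau_l$;
* **(b)** $\pi_l:=U_0^*(t^0)/U_0^*(t^{i,l})\le\kappa/(nm)$;
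* **(c)** $\omega(\tau_k,\tau_l)\le e^{-a}/4$ and $\omega(\tau_l,\tau_k)\le e^{-a}/4$ for all $k<l$;
* **(d)** $m^n\exp\!\big(-\Delta^2/(n(A+2\Delta))\big)\le\delta$, where $\Delta=\tau_2-\beta$.

Conditions (a) and (d) clearly hold for large enough types. For (b), equation (2) gives
$$U_0^*(t^{i,l})=\mu^{(a+\tau_l)/n}\,\frac n{a+\tau_l}\Big(\frac\beta{a+\tau_l}\Big)^{(n-1)\beta/n}\Big(\frac{\tau_l}{a+\tau_l}\Big)^{\tau_l/n}.$$
The last factor is at least $e^{-a/n}$, and $\mu>1$, so this expression tends to infinity with $\tau_l$.

For (c), note that $\omega(\tau,r)\to0$ as $r\to\infty$ with $\tau$ fixed. Also, $1/\gamma(\tau)\le e(1+\tau)$ gives
$$\omega(\tau,r)\le e(1+\tau)\Big(\frac r{a+r}\Big)^\tau,$$
which tends to $0$ as $\tau\to\infty$ with $r$ fixed.

Set $\pi_1=1$, and let the types be i.i.d. with $P(\tau_l)=\pi_l/\sum_k\pi_k$. By (b) and the union bound,
$$\Pr\big[t_j=\beta\text{ for all }j\ne i\ \big|\ t_i\big]\ge1-\kappa. \tag{6}$$

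### 3) Distribution of the benchmark

Let $\mathcal B$ consist of $t^0$ and the profiles $t^{i,l}$ with $l\ge2$, so that $|\mathcal B|=N$. Define
$$w(t)=\frac{P_t(t)\,U_0^*(t)}{P_t(t^0)\,U_0^*(t^0)}.$$
The efficiency of a BNE is $\sum_tw(t)\rho(t)\big/\sum_tw(t)$. We claim that
$$w(t)=1\ \text{ for }t\in\mathcal B,\qquad\sum_{t\notin\mathcal B}w(t)\le\delta. \tag{7}$$

The first statement follows from the definition of $\pi_l$. For the second, write $L=n+\sum_jt_j$. By (2),
$$n\ln U_0^*(t)=L\ln\mu+n\ln n+\sum_jt_j\ln t_j-L\ln L.$$
All terms except the last are additive over users, and they cancel against the prior. With $v_j=t_j-\beta$ and $F(v)=(A+v)\ln(A+v)-A\ln A$, what remains is
$$n\ln w(t)=\sum_jF(v_j)-F\Big(\sum_jv_j\Big).$$

If $t\notin\mathcal B$, at least two of the $v_j$, say $v_1$ and $v_2$, are at least $\Delta$. The function $F$ is convex with $F(0)=0$, and hence superadditive. Therefore
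$$-n\ln w(t)\ \ge\ F(v_1+v_2)-F(v_1)-F(v_2)=\int_0^{v_1}\!\!\int_0^{v_2}\frac{dp\,dq}{A+p+q}\ \ge\ \frac{\Delta^2}{A+2\Delta}.$$
There are at most $m^n$ such profiles, so (d) proves (7).

### 4) Proof of part 1

Fix a BNE of a monotone mechanism, a user $i$ and an index $l\ge2$. No utility is positive when $\chi=0$, and intervention only lowers utilities. Together with (6), this gives
$$u_i(\tau_l)\le\mathbb E\big[\chi\,g_{\tau_l}(x_i)\mid t_i=\tau_l\big],$$
$$\rho(t^{i,l})\le\mathbb E\big[\chi\,\varphi_{t^{i,l}}(x)\mid t^{i,l}\big]\le\mathbb E\big[\chi\,\varphi_{t^{i,l}}(x)\mid t_i=\tau_l\big]+\delta.$$
Add these bounds. Apply (5) with $\tau=\tau_l$ and $\tau'=\tau_{l-1}$, which (a) permits, and then Lemma 6:
$$\rho(t^{i,l})+u_i(\tau_l)\ \le\ \mathbb E\big[\chi\,x_i^{1+\tau_{l-1}}\mid t_i=\tau_l\big]+3\delta\ \le\ u_i(\tau_{l-1})+3\delta.$$
A user can always stay silent, so $u_i(\tau_m)\ge0$. Summing over $l$ yields
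$$\sum_{l=2}^m\rho(t^{i,l})\le u_i(\beta)+3(m-1)\delta. \tag{8}$$

Next, (6) gives $u_i(\beta)\le\mathbb E[h_i(x)\mid t^0]+\delta$. Also $\rho(t^0)\le\mathbb E[\varphi_{t^0}(x)\mid t^0]$. By (4),
$$\rho(t^0)+\sum_iu_i(\beta)\le1+(n+1)\delta. \tag{9}$$
Combining (8) and (9),
$$\sum_{t\in\mathcal B}\rho(t)\ \le\ 1+(n+1)\delta+3n(m-1)\delta\ \le\ 1+4N\delta.$$
By (7) and $\rho\le1$, the efficiency is at most
$$\frac{1+4N\delta+\delta}{N}\le\frac1N+\varepsilon.$$

### 5) Proof of part 2

Given the reports $r$, recommend $d^*(r)$. Use the rule that sets $f(d)=0$ if $d=d^*(r)$ and $f(d)=\mu$ otherwise. After any report, obedience gives positive utility and disobedience gives at most $0$. It therefore suffices to compare reports that are followed by obedience.

Divide the utility of type $\tau$ by $\mu^{1+\tau}\gamma(\tau)$, so that it lies in $[0,1]$. If this type reports $\hat\tau$ and all other users have type $\beta$, the normalized utility is $\omega(\tau,\hat\tau)$. For the honest report,
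$$\omega(\tau,\tau)=n\Big(\frac{1+\tau}{a+\tau}\Big)^{1+\tau}\ge e^{-a}.$$
By (6), honesty yields at least $(1-\kappa)e^{-a}\ge\frac34e^{-a}$ in expectation. By (6) and (c), any lie yields at most $\frac14e^{-a}+\kappa\le\frac12e^{-a}$. The mechanism is incentive compatible, and its efficiency is $1$.

### 6) Proof of part 3

Use the cap rule with caps $d^*(t^0)$ and background level $0$. Since $\tau/(1+\tau)$ increases with $\tau$, (3) shows that every type prefers to send at its cap when the others do so. In this BNE, $\rho(t^0)=1$. By (7), its efficiency is at least $1/(N+\delta)\ge1/N-\varepsilon$. ∎
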